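# Lower bounds on experiments for causal analysis with Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian Network; Causal manipulation; Chain Event Graph; Context-specific order; Experimental design; Identifiability

## Abstract

A causal Chain Event Graph (CEG) may meet its variables in different orders on different paths. We determine what this freedom costs when the graph is unknown. The variables are divided into $n$ factors, and an experiment randomises any set of whole factors. All probabilities are positive, the idle distribution is given, and the data record the value of every variable but not the order of events.

For Causal Bayesian Networks (CBNs), $\lceil\log_2 n\rceil$ experiments determine the outcomes of all the others. We prove that for CEGs with at least three variables in each factor, the worst-case number is exactly $n-1$. More precisely, an unperformed experiment is determined if and only if its indicator vector is a linear combination of the all-ones vector and those of the performed experiments. With $O(n\log n)$ binary variables per factor, a single CEG of polynomial size forces $n-1$ experiments even if they are chosen adaptively. When each factor is one variable with at least five states, more than $\frac76\log_2 n-8$ experiments are necessary and $\lceil n/2\rceil+1$ are sufficient.

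## 1. Introduction

An event tree describes a process by saying, after each possible history, what happens next [17]. The Chain Event Graph (CEG) of Smith and Anderson [18] is a compressed form of such a tree. Thwaites, Smith and Riccomagno [20] gave it a causal semantics which extends that of the Causal Bayesian Network (CBN) [15], and proved a Back Door Theorem for it. Further identification criteria appear in [19].

These results start from a CEG that is assumed to be causally valid. As [20] observes, two CEGs can describe the same idle system while only one of them predicts a manipulation correctly, and that paper proposes learning CEGs from manipulated data as a next step. It also allows the variables to occur in different orders on different paths. We show that this last feature puts a sharp limit on the proposed step.

For CBNs, few experiments are needed. Eberhardt, Glymour and Scheines [5] showed that $\lfloor\log_2 n\rfloor+1$ experiments recover a faithful CBN on $n$ observed variables, provided that many variables can be randomised at once. The underlying designs are separating systems [11,13].

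Less is known for trees. Their equivalence in the idle system is characterised in [10], causal discovery by model selection is studied in [3], and a class of context-specific models with interventional data is treated in [4]. Genewein et al. [9] compute the effects of interventions in trees with context-specific order, and Herlau [12] gives a Bayesian method for choosing experiments on them. Such orders are also studied in physics, where they are called dynamical [14]. For experiments with arbitrarily many targets, the only earlier lower bound we know of for these trees is the logarithmic one inherited from CBNs.

One way to predict a new experiment needs no graph at all: multiply and divide powers of the distributions already observed. Bravo-Hermsdorff et al. [1] give a linear-algebraic condition for such a formula to exist in an interventional factor model. In our setting these formulae need $n-1$ experiments to cover every case. The acyclicity of a CBN reduces this number exponentially, and since a CEG is acyclic along each path one might expect a similar saving.

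Our main theorem says that there is no saving once each unit of manipulation, which we call a *factor*, contains three variables. In the worst case, the product formulae are then the only valid way to pass from performed experiments to unperformed ones. The examples have binary variables, no hidden variables, no zero probabilities and $O(n^2)$ positions.

Section 2 describes the CEGs we use. Section 3 defines experiments and records the two upper bounds that serve as benchmarks. Section 4 gives the main construction, the characterisation and the adaptive lower bound. Section 5 uses a different construction for factors of one variable. There we prove that CEGs need more experiments than CBNs, but we do not determine the order of growth.

## 2. Chain Event Graphs

### 2.1. Definition

Let $V$ be a finite set of variables. Each $v\in V$ has a finite state space $\mathbb X_v$ with at least two elements, and $\mathbb X=\prod_v\mathbb X_v$. The non-leaf vertices of an event tree are its *situations*.

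**Definition 1.** A *causal CEG on $V$* is specified by an event tree in which:

1. each situation is labelled by a variable $v$, and its outgoing edges are labelled bijectively by $\mathbb X_v$;
2. each root-to-leaf path meets every variable exactly once;
3. the edges leaving each situation carry positive *primitive probabilities* that sum to one.

Two situations are in the same *stage* if their distributions agree up to a bijection of edges. They are in the same *position* if the subtrees rooted at them have identical labels and probabilities. The graph is obtained by merging the situations in each position and merging all the leaves. Its *size* is its number of positions.

These form a subclass of the CEGs of [20], so our lower bounds also hold for any larger class. Our requirement that labels match within a position can only increase the size.

Every $x\in\mathbb X$ determines one root-to-leaf path. We write $\pi_v(x)$ for the probability on the edge of this path that leaves the situation labelled $v$, and call $\pi_v$ the *mechanism* of $v$. The idle distribution is

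$$\pi(x)=\prod_{v\in V}\pi_v(x).$$

A positive CBN without hidden variables is the special case in which all paths use the same order.

We describe a tree by saying which variable it *reads* next, and with what distribution. A binary variable is *fair* at a situation if both edges have probability $1/2$.

### 2.2. An example

**Example 2.1.** Let $v$ and $w$ be binary. In $C$, the variable $v$ is read first and is fair, and $w$ then equals $v$ with probability $3/4$. In $C'$ the roles are exchanged. The two idle distributions are equal, but the mechanisms of $v$ differ. Randomising both variables, or neither, does not distinguish $C$ from $C'$. Randomising exactly one of them does.

Here, and throughout, an observation is the vector $x$. The order in which its coordinates were produced is not observed, just as in causal discovery for CBNs.

## 3. Experimenting on the Chain Event Graph

### 3.1. Principles

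Partition $V$ into non-empty *factors* $V_1,\dots,V_n$, where $n\ge2$, and write $[n]=\{1,\dots,n\}$. A factor is manipulated as a whole. It might consist of the decisions taken by one agent, or of the settings of one component of a machine. The mechanism of factor $i$ is

$$\Pi_i(x)=\prod_{v\in V_i}\pi_v(x).$$

**Definition 2.** The *experiment* $S\subseteq[n]$ imposes the uniform distribution at every situation whose variable belongs to a factor in $S$. Its outcome is the distribution

$$\hat\pi_S(x)=\prod_{i\in S}\prod_{v\in V_i}\frac1{|\mathbb X_v|}\ \prod_{i\notin S}\Pi_i(x). \tag{3.1}$$

Two CEGs on $V$ *agree on $S$* if they give the same $\hat\pi_S$.

This is a manipulation in the sense of [20, Definition 3], and $S=\emptyset$ is the idle system. We assume that $\hat\pi_S$ is learnt exactly. Conditioning it on the randomised variables gives the effect of *Do* for every assignment of values to them, so all these manipulations together count as one experiment.

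**Definition 3.** A *design* is a list $\mathcal D=(S_1,\dots,S_m)$ of experiments. It *determines* $S$ if any two causal CEGs on $V$ that agree on $\emptyset,S_1,\dots,S_m$ also agree on $S$. It is *complete* if it determines every $S\subseteq[n]$. It is *complete for CBNs* if the same holds when both models are CBNs.

The idle distribution is therefore supplied free of charge. Write $\mathbf 1_S\in\mathbb R^n$ for the indicator vector of $S$, and put

$$\operatorname{span}\mathcal D=\operatorname{span}_{\mathbb R}\{\mathbf 1_{[n]},\mathbf 1_{S_1},\dots,\mathbf 1_{S_m}\}.$$

For two CEGs $C$ and $C'$, define $\delta(x)\in\mathbb R^n$ by $\delta_i(x)=\log(\Pi_i(x)/\Pi_i'(x))$. By (3.1),

$$\log\frac{\hat\pi_S(x)}{\hat\pi'_S(x)}=\langle\delta(x),\mathbf 1_{[n]}-\mathbf 1_S\rangle. \tag{3.2}$$

The following lemma is the product-and-ratio argument of [1], specialised to our setting.

**Lemma 1.** *If $\mathbf 1_S\in\operatorname{span}\mathcal D$, then $\mathcal D$ determines $S$. In particular, the design $(\{1\},\dots,\{n-1\})$ is complete.*

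**Proof.** By (3.2), agreement on $\emptyset$ and on $\mathcal D$ makes every $\delta(x)$ orthogonal to $\operatorname{span}\mathcal D$, which contains $\mathbf 1_{[n]}-\mathbf 1_S$. □

### 3.2. Designs for CBNs

A design is *separating* if, for any two factors, some experiment randomises exactly one of them. Numbering the factors in binary gives a separating design with $\lceil\log_2n\rceil$ experiments.

The bound in [5] assumes faithfulness and concerns recovery of the graph. To compare CBNs and CEGs under identical assumptions we need the following version, for which we claim no novelty.

**Lemma 2.** *Every separating design is complete for CBNs, whatever the sizes of the factors.*

**Proof.** See Appendix A. □

## 4. Identifying the effects of unperformed manipulations

To prove a converse of Lemma 1 we construct, for any $\alpha\in\mathbb R^n$, two CEGs for which every $\delta(x)$ is a multiple of $\alpha$ and some $\delta(x)$ equals $\alpha$. There are two steps. The first produces the required difference at one outcome, together with unwanted differences at its neighbours. The second cancels the unwanted differences.

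Take binary variables $s_1,\dots,s_L$ and numbers $\theta_1,\dots,\theta_L\in(0,1)$. Define two distributions for $s_l$ by

$$\rho_l^0(1)=\rho_l^1(0)=\theta_l,\qquad \rho_l^0(0)=\rho_l^1(1)=1-\theta_l.$$

**Definition 4.** A *left sweep* reads the unread variables $s_l$ in increasing order of $l$, using the distributions $\rho_l^0$. A *right sweep* reads them in decreasing order, using $\rho_l^1$. A sweep stops as soon as it has read a zero, or when no unread variable remains.

The tree $T^0$ performs a left sweep and then a right sweep. The tree $T^1$ performs a right sweep and then a left sweep. Both then read any remaining variables as fair variables, in increasing order.

**Lemma 3.** *If $s_k=0$ for some $k\ne l$, then the mechanism of $s_l$ has the same value at $s$ in $T^0$ and in $T^1$. Otherwise its value in $T^c$ is $\rho_l^c(s_l)$, for $c=0,1$.*

**Proof.** See Appendix A. □

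Now assign each $s_l$ to a factor $o(l)\in[n]$, and give each factor $i$ two further binary variables $y_i$ and $z_i$. With $\oplus$ denoting addition modulo 2, put

$$p=y_1\oplus\dots\oplus y_n,\qquad q=z_1\oplus\dots\oplus z_n.$$

**Definition 5.** The CEG $C(\theta)$ unfolds as follows.

1. It reads $y_1,\dots,y_n$, all fair.
2. It runs $T^p$.
3. If $s$ has exactly one zero, at $s_l$, it reads the variables $z_i$ with $i\ne o(l)$ in increasing order, all fair. It then reads $z_{o(l)}$, giving each of its two values the probability $\rho_l^q(0)$, where $q$ is the parity which that value produces.
4. For every other $s$ it reads $z_1,\dots,z_n$, all fair.

Its *mirror image* $C'(\theta)$ is obtained by exchanging $y_i$ with $z_i$ for every $i$, and hence $p$ with $q$.

Step 3 is legitimate because $\rho_l^0(0)+\rho_l^1(0)=1$. It exploits the freedom of order: the bias in $q$ enters the mechanism of whichever factor is read last, and the tree chooses that factor after seeing $s$.

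**Lemma 4.** *The CEGs $C(\theta)$ and $C'(\theta)$ have size $O(L^2+nL)$. For this pair,*

$$\delta(x)=\begin{cases}(q-p)\,\alpha&\text{if }s=(1,\dots,1),\\ 0&\text{otherwise,}\end{cases}
\qquad\text{where}\quad \alpha_i=\sum_{l:\,o(l)=i}\log\frac{\theta_l}{1-\theta_l}.$$

**Proof.** See Appendix A. □

**Theorem 1.** *Suppose that every factor contains at least three variables. Then a design $\mathcal D$ determines $S$ if and only if $\mathbf 1_S\in\operatorname{span}\mathcal D$. Consequently the smallest complete design has exactly $n-1$ experiments.*

*If each factor consists of three binary variables, every failure of determination is witnessed by two CEGs of size $O(n^2)$.*

**Proof.** See Appendix A. □

**Example 4.1.** Four agents each take three binary decisions. We observe the idle system, randomise agents 1 and 2, and then randomise agents 1 and 3. This design is separating, so among CBNs it determines the effect of manipulating any set of agents.

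Take $L=4$, $o(l)=l$ and $\theta=(\frac23,\frac13,\frac13,\frac23)$. The factor mechanisms of $C(\theta)$ and $C'(\theta)$ differ only when $s=(1,1,1,1)$ and $p\neq q$. For $(p,q)=(0,1)$ they are as follows, and for $(p,q)=(1,0)$ the rows are exchanged.

| | $\Pi_1$ | $\Pi_2$ | $\Pi_3$ | $\Pi_4$ |
|---|---|---|---|---|
| $C(\theta)$ | $1/6$ | $1/12$ | $1/12$ | $1/6$ |
| $C'(\theta)$ | $1/12$ | $1/6$ | $1/6$ | $1/12$ |

The three observed distributions involve only $\Pi_1\Pi_2\Pi_3\Pi_4$, $\Pi_3\Pi_4$ and $\Pi_2\Pi_4$, and each of these products is the same in both rows.

Now force $(y_i,s_i,z_i)=(0,1,0)$ for $i=1,2,3$. The probability that $(y_4,s_4,z_4)=(0,1,1)$ is $1/6$ in one model and $1/12$ in the other. So the two experiments do not determine the effect of performing them together.

The disagreement can be made almost total.

**Corollary 1.** *Let each factor consist of $3r$ binary variables, let $\mathcal D$ have at most $n-2$ experiments, and let $\varepsilon>0$. There are two CEGs of size $O(rn^2)$ that agree on $\emptyset$ and on $\mathcal D$, and a Do manipulation of $n-1$ factors, under which some event has probability less than $\varepsilon$ in one CEG and greater than $1-(3/4)^r-\varepsilon$ in the other.*

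**Proof.** See Appendix A. □

The proof of Theorem 1 fits the numbers $\theta_l$ to the design. At the cost of a logarithmic factor, the ambiguity can instead be placed in the stage structure, provided that one stage is fair.

**Corollary 2.** *Let each factor consist of three binary variables, and let $\mathcal D$ have $m<n/\log_2(n+1)-1$ experiments. There are two CEGs of size $O(n^2)$, each with one fair stage and one stage with probabilities $(\eta,1-\eta)$, such that for every $\eta\in(0,1)\setminus\{\frac12\}$ they agree on $\emptyset$ and on $\mathcal D$ but not on all experiments. Their trees and stages do not depend on $\eta$.*

**Proof.** See Appendix A. □

So far the CEGs have been chosen after the design. An experimenter could try to escape these examples by inspecting the idle distribution first, or by choosing each experiment in the light of earlier ones. With larger factors, this does not help.

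**Theorem 2.** *For every $n\ge2$ there is a causal CEG $C^*$ on $n$ factors, each consisting of $O(n\log n)$ binary variables, with the following property. Whenever $\mathbf 1_S\notin\operatorname{span}\mathcal D$, some causal CEG agrees with $C^*$ on $\emptyset$ and on $\mathcal D$ but not on $S$. Both CEGs have size polynomial in $n$, and all their primitive probabilities lie in $[\frac13,\frac23]$.*

**Proof.** See Appendix A. □

Suppose that the true system is $C^*$. However $n-2$ experiments are selected, their span is a proper subspace of $\mathbb R^n$ and so misses some $\mathbf 1_{\{i\}}$. A rival CEG with a different prediction then remains consistent with all the results. Even an experimenter who has guessed $C^*$ correctly needs $n-1$ experiments to confirm its predictions.

## 5. Factors consisting of one variable

We now let each variable be manipulated separately, so that $V=[n]$. The *signature* of $v$ in a design $(S_1,\dots,S_m)$ is the vector $\sigma(v)\in\{0,1\}^m$ whose $k$th entry is 1 exactly when $v\notin S_k$. The design is separating precisely when the signatures are distinct.

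The construction of Section 4 cancels differences between variables that are always manipulated together, and a separating design now leaves no such variables. We cancel between pairs of variables instead, using pairs whose signatures have the same difference.

**Lemma 5.** *Let each factor be one variable with at least five states. Suppose that there are twelve distinct variables $u_{ijh}$ $(i,j,h\in\{0,1\})$, $g_0,g_1,f_0,f_1$, and vectors $d_1,d_2$, such that for all $i,j,h$,*

$$\sigma(u_{1jh})-\sigma(u_{0jh})=\sigma(g_1)-\sigma(g_0)=d_1,$$
$$\sigma(u_{i1h})-\sigma(u_{i0h})=\sigma(f_1)-\sigma(f_0)=d_2.$$

*Then the design is not complete.*

**Proof.** See Appendix A. □

**Example 5.1.** Take sixteen variables with five states each. A separating design with four experiments uses every signature in $\{0,1\}^4$. Choose

$$\sigma(u_{ijh})=(i,j,h,0),\qquad \sigma(g_i)=(i,0,0,1),\qquad \sigma(f_j)=(0,j,1,1).$$

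Lemma 5 shows that the design is not complete. A design that is not separating fails by Example 2.1. So four experiments suffice for CBNs on these variables, but no four suffice for CEGs.

Every sufficiently dense set of signatures contains the configuration of Lemma 5. This gives the first part of our last theorem.

**Theorem 3.** *Let each factor be one variable.*

1. *If every variable has at least five states, every complete design has more than $\frac76\log_2n-8$ experiments.*
2. *For any state spaces, there is a complete design with at most $\lceil n/2\rceil+1$ experiments.*

**Proof.** See Appendix A. □

Part 1 shows that the bound $\lceil\log_2 n\rceil$ for CBNs does not extend to CEGs, even up to lower-order terms. Part 2 shows that Theorem 1 needs some assumption on the sizes of the factors.

## 6. Discussion

The identification results of [20] take a valid causal CEG as their input. We have shown that, when the graph has to be established by experiment, securing its predictions can take exponentially more experiments than for a CBN. With three variables per factor, the assumption that the process unfolds along some event tree determines no experiment beyond those given by the factorisation (3.1). The cause is context-specific *order*. Context-specific independence with a common order is covered by Lemma 2.

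The lower bounds rest on three features of the problem. First, the order of events is unobserved; recording it would reveal the tree in the idle system. Second, in Section 4 an experiment cannot manipulate part of a factor. Third, the bounds are for the worst case, and the examples use exact relations among their probabilities. In Corollary 2 the only such relations are the stage equalities and the fairness of one stage, but we make no claim about CEGs whose stage probabilities are all generic. For CBNs, Lemma 2 holds whatever relations are present.

Two cases remain unresolved. For factors of one variable, Theorem 3 does not decide whether the answer is logarithmic in $n$. For factors of two variables, we do not know whether $n-1$ experiments are necessary.

## Appendix A. Proofs

We use two ways of enlarging a pair of CEGs. Extra variables can be read at the end of every path, with uniform distributions. A state space can be enlarged by splitting a state into several, dividing the probability of each corresponding edge equally and copying the subtree below it. Neither operation changes the ratios $\Pi_i/\Pi_i'$. So an example on some of the variables, with smaller state spaces, extends to the whole of $V$.

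**Proof of Lemma 2.** The argument uses arc reversal [16,2]. Write $\Pi_U=\prod_{i\in U}\Pi_i$. Suppose that two CBNs agree on $\emptyset$ and on a separating design. Then $\Pi_U=\Pi'_U$ whenever $U$ is $[n]$, an experiment of the design, or the complement of one. We prove that $\Pi_i=\Pi_i'$ for all $i$ by induction on $|V|$, allowing empty factors. The case $V=\emptyset$ is trivial.

Let $v$ be last in the order of the first CBN. Suppose that it is immediately followed by $w$ in the order of the second. We show that $v$ and $w$ can be exchanged in the second order without changing any $\Pi_i'$.

If they belong to the same factor, refactorise $\pi'_v\pi'_w$ in the opposite order by Bayes' rule.

Otherwise, one of the sets $U$ above contains the factor of $w$ but not that of $v$. Since $v$ is last in the first order, $\Pi'_U=\Pi_U$ does not depend on $x_v$. Sum $\Pi'_U$ over those variables of the factors in $U$ that follow $w$ in the second order. Dividing the result by its sum over $x_w$ gives $\pi'_w$. Hence $\pi'_w$ does not depend on $x_v$, and the exchange needs no change of mechanisms.

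After finitely many exchanges, $v$ is last in both orders. Then $\pi_v=\pi'_v$, since each is the idle conditional distribution of $v$ given all the other variables. Cancel this mechanism, delete $v$ and apply the induction hypothesis. □

**Proof of Lemma 3.** There are four cases.

- If there are zeros on both sides of $l$, neither sweep reaches $s_l$. Its mechanism is $1/2$ in both trees.
- If there is a zero to the right of $l$ and none to the left, the right sweep never reads $s_l$ and the left sweep does. Its mechanism is $\rho_l^0(s_l)$ in both trees.
- If there is a zero to the left and none to the right, the same reasoning gives $\rho_l^1(s_l)$ in both trees.
- If there is no zero on either side, the first sweep reads $s_l$. This gives $\rho_l^c(s_l)$ in $T^c$. □

**Proof of Lemma 4.** Fix $x=(y,s,z)$. The variables $s_l$ have their mechanisms from $T^p$ in $C(\theta)$, and from $T^q$ in $C'(\theta)$.

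Suppose that $s$ has at least two zeros. By Lemma 3 every $s_l$ has the same mechanism in both models. Every $y_i$ and $z_i$ is fair in both. So $\delta(x)=0$.

Suppose that $s$ has exactly one zero, at $s_l$, and put $i=o(l)$. By Lemma 3 and Definition 5, only the mechanisms of $y_i,s_l,z_i$ can differ. Their values, in that order, are

$$\tfrac12,\ \rho_l^p(0),\ \rho_l^q(0)\quad\text{in }C(\theta),\qquad\qquad
\rho_l^p(0),\ \rho_l^q(0),\ \tfrac12\quad\text{in }C'(\theta).$$

All three variables lie in factor $i$, and the two products are equal. So again $\delta(x)=0$.

Suppose that $s$ has no zero. Every $y_i$ and $z_i$ is fair in both models, so

$$\delta_i(x)=\sum_{l:\,o(l)=i}\log\frac{\rho_l^p(1)}{\rho_l^q(1)}=(q-p)\alpha_i.$$

It remains to count the positions of $C(\theta)$. In step 1 the subtree below a situation is determined by the number of variables read and their parity. This gives $O(n)$ positions.

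In step 2 the unread $s_l$ form an interval. The subtree is determined by this interval, by $p$, and by whether the process is in the first sweep, the second sweep or the fair remainder. Indeed, in the first sweep no zero has been read. In the second, exactly one has been read, and it is adjacent to the interval on the side specified by $p$. In the remainder, at least two have been read. This gives $O(L^2)$ positions.

In steps 3 and 4 the subtree is determined by the location of the unique zero, if there is one, together with the number and parity of the $z_i$ already read. This gives $O(nL)$ positions. The mirror image has the same size. □

**Proof of Theorem 1.** Sufficiency is Lemma 1. Suppose that $\mathbf 1_S\notin\operatorname{span}\mathcal D$. Choose $\alpha$ orthogonal to $\operatorname{span}\mathcal D$ with $\langle\alpha,\mathbf 1_S\rangle\ne0$. Apply Lemma 4 with

$$L=n,\qquad o(l)=l,\qquad \theta_l=\frac{\exp\alpha_l}{1+\exp\alpha_l}.$$

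This uses three binary variables per factor and gives CEGs of size $O(n^2)$.

Every $\delta(x)$ is a multiple of $\alpha$, so by (3.2) the two CEGs agree on $\emptyset$ and on $\mathcal D$. At an outcome with $s=(1,\dots,1)$, $p=0$ and $q=1$, the right side of (3.2) is $-\langle\alpha,\mathbf 1_S\rangle\ne0$. So they disagree on $S$. The enlargements described above extend the pair to any factors with at least three variables.

A complete design must therefore have every $\mathbf 1_{\{i\}}$ in its span, which forces $m+1\ge n$. Lemma 1 attains this bound. □

**Proof of Corollary 1.** The span of $\mathcal D$ has dimension at most $n-1$, so some $\alpha\neq0$ is orthogonal to it. Choose $i$ with $\alpha_i\ne0$. By rescaling $\alpha$ in the preceding proof, we can make $\theta_i$ as close to 1 as we wish.

Run $r$ independent copies of $C(\theta)$ one after another, placing all copies of factor $j$ in factor $j$. Do the same with $C'(\theta)$. The sizes add, and so do the vectors $\delta$. Hence the resulting CEGs have size $O(rn^2)$ and agree on $\emptyset$ and on $\mathcal D$.

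In every copy, force $(y_j,s_j,z_j)=(0,1,0)$ for all $j\ne i$. Within one copy, the event $(y_i,s_i,z_i)=(0,1,1)$ then has probability $\theta_i/4$ in the first model and $(1-\theta_i)/4$ in the second. The probability that it occurs in at least one copy is $1-(1-\theta_i/4)^r$ in the first model, and at most $r(1-\theta_i)/4$ in the second. Take $\theta_i$ sufficiently close to 1. □

**Proof of Corollary 2.** We use the counting argument familiar from coin weighing [7]. The map

$$A\longmapsto\big(|A|,|A\cap S_1|,\dots,|A\cap S_m|\big),\qquad A\subseteq[n],$$

takes at most $(n+1)^{m+1}<2^n$ values. So two different sets $A,B$ have the same image, and $\beta=\mathbf 1_A-\mathbf 1_B$ is a non-zero vector orthogonal to $\operatorname{span}\mathcal D$.

Take $L=n$ and $o(l)=l$. Let $\theta_l$ be $\eta$, $\frac12$ or $1-\eta$ according as $\beta_l$ is $1$, $0$ or $-1$. Every situation is then either fair or has the probabilities $\eta$ and $1-\eta$. Lemma 4 gives $\alpha=\beta\log(\eta/(1-\eta))$. By (3.2) the two CEGs agree on $\emptyset$ and on $\mathcal D$, and for $\eta\ne\frac12$ they disagree on each $\{i\}$ with $\beta_i\ne0$. □

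**Proof of Theorem 2.** Let $K$ be the least integer with $2^K>(n-1)!$, so that $K=O(n\log n)$. Give each factor $2K$ of the variables $s_l$, so that $L=2nK$. Within each factor, attach to these variables the $2K$ weights

$$w_l=\pm2^{k-K},\qquad 0\le k<K.$$

For each $l$, add a binary *selector* $e_l$ to factor $o(l)$, and put

$$\theta_l(e)=\frac{\exp(e_lw_l)}{1+\exp(e_lw_l)}.$$

Since $|w_l|\le\frac12<\log2$, these probabilities lie in $[\frac13,\frac23]$. Each factor has $4K+2$ variables.

The CEG $C^*$ follows Definition 5, except that it reads $e_l$ as a fair variable immediately before $s_l$, and uses $\theta_l(e)$ in place of $\theta_l$. For each fixed $e$, the mechanisms of its other variables are those of $C(\theta(e))$. In addition to the information listed in the proof of Lemma 4, a position need only record the current selector and the selector belonging to the first zero read. So $C^*$ has size $O(L^2)$.

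Now suppose that $\mathbf 1_S\notin\operatorname{span}\mathcal D$. Choose a basis of $\operatorname{span}\mathcal D$ from its defining vectors, append $\mathbf 1_S$, and extend by unit vectors to a basis of $\mathbb R^n$. Let $B$ be the $0/1$ matrix with these rows, and let $\alpha$ be the column of its adjugate corresponding to the row $\mathbf 1_S$. Then $\alpha$ is an integer vector, and

$$\alpha\perp\operatorname{span}\mathcal D,\qquad \langle\alpha,\mathbf 1_S\rangle=\det B\ne0,\qquad |\alpha_i|\le(n-1)!<2^K.$$

By binary expansion there is a selector vector $e^*$ with

$$\sum_{l:\,o(l)=i}e_l^*w_l=2^{-K}\alpha_i\qquad\text{for every }i.$$

Define the rival CEG as follows. It reads $e_1,e_2,\dots$ as fair variables until one of them differs from $e^*$. If none differs, it continues with $C'(\theta(e^*))$. If one differs, it continues with $C^*$, bypassing each selector already read by following the edge for its known value. It consists of an initial chain and $L+1$ parts of size $O(L^2)$, so its size is $O(L^3)$.

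Compare $C^*$ with this rival. Selectors are always fair in both. When $e\ne e^*$, all the other mechanisms also coincide. When $e=e^*$, Lemma 4 applies with the vector $2^{-K}\alpha$. By (3.2), the two CEGs agree on $\emptyset$ and on $\mathcal D$ but not on $S$. □

**Proof of Lemma 5.** By enlargement it is enough to use the twelve given variables, with the $u_{ijh}$ binary, $g_0,g_1\in\mathbb Z_5$ and $f_0,f_1\in\mathbb Z_3$.

Let $O$ be the block of the four variables $u_{ijh}$ with $i+j+h$ odd, and let $E$ be the block of the other four. Let $p$ be the parity of the values in $O$, and $q$ the parity of the values in $E$. Define bits $a,b$ and weights $G,F,M$ by

$$(a,G)=\begin{cases}(1,\frac32)&\text{if }g_0+g_1\in\{0,1\},\\ (0,\frac23)&\text{otherwise,}\end{cases}\qquad
(b,F)=\begin{cases}(0,2)&\text{if }f_0+f_1=0,\\ (1,\frac12)&\text{otherwise,}\end{cases}$$

$$M=\begin{cases}\frac32&\text{if }p\ne q,\\ \frac12&\text{if }p=q.\end{cases}$$

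With all other values fixed, $G/5$ sums to one over either $g$-variable. Likewise $F/3$ sums to one over either $f$-variable, and $M/2$ sums to one over any $u$-variable.

Each of the following two CEGs reads four blocks in turn. Every variable is uniform, except for the last variable of each of the last three blocks. The table says which variables these are, and gives their mechanisms.

| | Order of blocks | Mechanism $G/5$ | Mechanism $F/3$ | Mechanism $M/2$ |
|---|---|---|---|---|
| $C$ | $O,\ \{g_0,g_1\},\ \{f_0,f_1\},\ E$ | $g_p$ | $f_p$ | $u=u_{p\oplus a,\ p\oplus b,\ a\oplus b}$ |
| $C'$ | $E,\ \{g_0,g_1\},\ \{f_0,f_1\},\ O$ | $g_q$ | $f_{1-q}$ | $u'=u_{q\oplus a,\ (1-q)\oplus b,\ a\oplus b}$ |

The indices of $u$ have even sum and those of $u'$ have odd sum, so $u\in E$ and $u'\in O$. The choice of the last variable in a block depends only on earlier blocks. Hence both trees are well defined.

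In both models the idle probability of $x$ is $GFM/|\mathbb X|$. The logarithms of the ratios $\hat\pi_{S_k}(x)/\hat\pi'_{S_k}(x)$, for $k=1,\dots,m$, form the vector

$$\Delta=\big(\sigma(g_p)-\sigma(g_q)\big)\log G+\big(\sigma(f_p)-\sigma(f_{1-q})\big)\log F+\big(\sigma(u)-\sigma(u')\big)\log M.$$

Note that $\log G=(2a-1)\log\frac32$ and $\log F=(1-2b)\log2$. Also, for any bits $c,c',t$,

$$(c\oplus t)-(c'\oplus t)=(1-2t)(c-c').$$

If $p\ne q$, the middle term of $\Delta$ vanishes, and $u,u'$ differ only in their first index. Thus

$$\Delta=(p-q)\big[(2a-1)+(1-2a)\big]\,d_1\log\tfrac32=0.$$

If $p=q$, the first term vanishes, and $u,u'$ differ only in their second index. Thus

$$\Delta=(2p-1)(1-2b)\big[\log2+\log\tfrac12\big]\,d_2=0.$$

So the models agree on $\emptyset$ and on the design.

Finally, fix any $x$ and consider the corresponding variable $u'$. Its mechanism at $x$ is $1/2$ in $C$ and $M/2\ne1/2$ in $C'$. The models therefore disagree on the experiment that randomises every variable except this one. □

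**Proof of Theorem 3.** *Part 1.* Consider a complete design with $m$ experiments. By Example 2.1 and enlargement, its $n$ signatures are distinct. Put $r=\lceil m/7\rceil$ and $N=2^r$. Pad the signatures with zeros to length $7r$, and split each into parts of lengths $r$, $2r$ and $4r$. They then form a set

$$\Sigma\subseteq A\times B\times H,\qquad |A|=N,\quad |B|=N^2,\quad |H|=N^4.$$

Suppose that $n\ge3N^6$. We follow the counting proof of Erdős's box theorem [6].

For each of the $N^6$ pairs $(b,h)$, let $D(b,h)$ be the number of $a$ with $(a,b,h)\in\Sigma$. The average of $D$ is at least 3, so convexity gives $\sum D(D-1)\ge6N^6$. There are fewer than $N^2$ ordered pairs of distinct elements of $A$. Hence, for some $a_0\ne a_1$, the set

$$\Gamma=\{(b,h):(a_0,b,h)\in\Sigma\text{ and }(a_1,b,h)\in\Sigma\}$$

has at least $6N^4$ elements.

For each of the $N^4$ values of $h$, let $D'(h)$ be the number of $b$ with $(b,h)\in\Gamma$. The average of $D'$ is at least 6, so $\sum D'(D'-1)\ge30N^4$. There are fewer than $N^4$ ordered pairs of distinct elements of $B$. Hence there are $b_0\neq b_1$ and distinct $h_0,h_1,h_2,h_3$ with

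$$\{a_0,a_1\}\times\{b_0,b_1\}\times\{h_0,h_1,h_2,h_3\}\subseteq\Sigma.$$

For $i,j,k\in\{0,1\}$, choose the variables with signatures

$$\sigma(u_{ijk})=(a_i,b_j,h_k),\qquad \sigma(g_i)=(a_i,b_0,h_2),\qquad \sigma(f_j)=(a_0,b_j,h_3).$$

They satisfy the conditions of Lemma 5, which contradicts completeness.

Therefore $n<3\cdot2^{6r}$. Since $r\le(m+6)/7$, this gives

$$m>\tfrac76\log_2(n/3)-6>\tfrac76\log_2n-8.$$

*Part 2.* Form $\lfloor n/2\rfloor$ disjoint pairs of variables. Let $S_0$ contain one member of each pair. For each pair, add the experiment obtained from $S_0$ by replacing that member with its partner. If $n$ is odd, add the experiment on the unpaired variable alone. This makes $\lceil n/2\rceil+1$ experiments.

Suppose that $C$ and $C'$ agree on these and on $\emptyset$. By (3.2), an unpaired variable has the same mechanism in both, and each pair $\{v,w\}$ satisfies

$$\frac{\pi_v(x)}{\pi'_v(x)}=\frac{\pi_w(x)}{\pi'_w(x)}=:\lambda(x).$$

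It is enough to show that $\lambda=1$. Fix the values of all variables other than $v$ and $w$. Following the edges for these values reduces each CEG to a tree on two variables, in which one of them is read first.

Suppose that the same variable, say $v$, is first in both trees. Then $\lambda$ does not depend on $x_w$, and summing $\pi_w=\lambda\pi'_w$ over $x_w$ gives $\lambda=1$.

Otherwise we may assume that $v$ is first in $C$ and $w$ is first in $C'$. Then $P=\pi_v\pi_w$, $P'=\pi'_v\pi'_w$ and $\pi_v\pi'_w$ are all probability distributions on $\mathbb X_v\times\mathbb X_w$. Since $\pi_v\pi'_w=\pi_w\pi'_v$, we have $\sqrt{PP'}=\pi_v\pi'_w$. The Hellinger distance [8] between $P$ and $P'$ therefore vanishes:

$$\sum_{x_v,x_w}\big(\sqrt P-\sqrt{P'}\big)^2=1+1-2=0.$$

Hence $\lambda^2=P/P'=1$, and so $\lambda=1$. □
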